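# Exact Worst-Case Thresholds for Model Based Screening in Ultra-high Dimensional Bayesian Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SVEN algorithm of Li, Dutta and Roy explores a spike and slab posterior by moving among the most probable neighbors of the current model. We determine how much identifiability this search needs, for Gaussian errors and a fixed true model with $k\ge2$ variables. Let $\Delta_m$ be the least squared error with which the true signal can be fitted by at most $m$ variables that omit an important one. With no eigenvalue condition outside the true model, $N=o(\sqrt{n/\log(n\vee p)})$ iterations capture all important variables if $N\Delta_N/n$ exceeds $(\sum_i|\beta_i|\sin\vartheta_i)^2$ by a fixed margin. Here $\vartheta_i$ is the angle between the $i$th important variable and the signal. For every true model, this constant is the best possible as $N$ becomes large. Just below it there are designs, meeting all the conditions of Li, Dutta and Roy, on which the posterior concentrates on the true model but SVEN never visits an important variable, whatever its temperatures and running time. We also find the exact constants for residual correlation screening and for neighborhoods that exchange up to $r<k$ variables. For equal uncorrelated effects, a compound symmetric design attains the threshold at correlation $1/(k-r+1)$.

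## 1 Introduction

When a regression has many more variables than observations, the posterior distribution over models cannot be enumerated. The analyst sees only the models found by a search algorithm. A consistency theorem is therefore useful only if the search reaches the region where the posterior concentrates.

Hans et al. (2007) proposed the shotgun stochastic search, which adds, deletes or swaps one variable at a time. The S5 algorithm of Shin et al. (2018) screens the additions by their correlations with the current residual. Li, Dutta and Roy (2020), henceforth LDR, introduced SVEN, which screens the whole neighborhood by posterior probability and uses tempering to move between modes. Building on Narisetty and He (2014), they proved strong selection consistency of the posterior. Their theorems do not say whether SVEN finds the important variables, or how much it gains from its screening rule, neighborhood and temperatures.

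Related guarantees assume sparse eigenvalue conditions. Examples concern forward regression (Wang, 2009; Kozbur, 2017), its Bayesian counterpart (Wang et al., 2021) and Metropolis–Hastings sampling (Yang et al., 2016). For arbitrary designs, greedy approximation theory bounds the mean squared error after $N$ steps by $\|\beta\|_1^2/N$ (Jones, 1992; DeVore and Temlyakov, 1996; Barron et al., 2008). We borrow its recursion. The usual examples showing that this rate is sharp have a support that grows with $N$ (see Temlyakov, 2023), so they do not apply to a fixed true model.

It is also known that local methods can fail. Yang et al. (2016) gave a consistent posterior with a slowly mixing sampler. Foster et al. (2015) gave a bad example for forward selection, and Zhang et al. (2017) constructed bad local optima for separable penalties. On the other hand, randomization sometimes rescues a greedy search (Chen et al., 2025). We know of no earlier result that locates the worst-case boundary between success and failure for a given true model.

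In this work we locate that boundary in terms of the identifiability measure used by LDR. Their consistency theorem asks only that this measure dominate $\log(n\vee p)$. In the worst case the search needs it to exceed an explicit multiple of $n$ divided by the model size. We find the multiple for every fixed true model and every neighborhood radius smaller than its size.

Section 2 describes the model and the searches, Section 3 states the results, and Section 4 concludes. Proofs are in the supplement, whose sections carry the prefix S.

## 2 Screened searches of the posterior

### 2.1 Model and conditions

Let $X$ be $n\times p$ with centered columns of squared norm $n$, and let $\tilde y$ be the centered response. A model $\gamma$ is a set of columns, and $P_\gamma$ is the projection onto their span. Under the prior of LDR, variables enter independently with probability $w$, included coefficients are independent $\mathcal N(0,\sigma^2/\lambda)$, and the intercept and variance have density $1/\sigma^2$. The posterior is
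$$\log f(\gamma|y)=\text{const}-\tfrac{n-1}{2}\log R_\gamma-\pi(\gamma),\tag{1}$$
where
$$R_\gamma=\min_b\{\|\tilde y-X_\gamma b\|^2+\lambda\|b\|^2\},\qquad \pi(\gamma)=\tfrac12\log|I+X_\gamma^\top X_\gamma/\lambda|+|\gamma|\log\tfrac{1-w}{w}.$$

Let $t$ be the true model, $k=|t|\ge2$ and $\mu=X_t\beta_t$. Define
$$\Delta_m=\min\{\|(I-P_\gamma)\mu\|^2:\ |\gamma|\le m,\ \gamma\not\supseteq t\}.$$
The quantity $\Delta_n(J)$ of LDR is $\Delta_{Jk-1}$. We write $a_n\succeq b_n$ for $b_n=O(a_n)$, $a_n\succ b_n$ for $b_n=o(a_n)$, and $a_n\sim b_n$ when the ratio has a finite positive limit.

**C1.** $p\to\infty$ and $\log p=o(n)$.

**C2.** $n/\lambda\sim n\vee p^{2+3\delta}$ for some $\delta>0$, and $w\sim1/p$.

**C3.** $y=\beta_01_n+\mu+X_{t^c}\beta_{t^c}+\epsilon$, with $\epsilon$ distributed as $\mathcal N(0,\sigma^2I)$, $t$ fixed and $\|X_{t^c}\beta_{t^c}\|^2=O(\log p)$.

**C4.** There are $J>1+8/\delta$, $0<\nu<\delta$ and $\kappa<(J-1)\delta/2$ with the following two properties. First, $\Delta_{Jk-1}\succ\log(\sqrt n\vee p)$. Second, uniformly over $|\gamma|\le u_n=p\wedge[n/\{(2+\nu)\log p\}]$, the nonzero eigenvalues of $X_\gamma^\top X_\gamma/n$ are $\succeq\{\lambda(n\vee p^{2+2\delta})/n\}\vee p^{-\kappa}$.

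**C5.** $\sigma$ and $\beta_t$ are fixed, $\beta_t$ has no zero entry, and $X_t^\top X_t/n$ tends to a positive definite matrix $\Sigma$.

**C6.** For some $\nu'>\nu\vee(2/\delta)$, the prior excludes models of rank above $k+n/\{(2+\nu')\log p\}$.

These are the conditions of LDR, with C5 strengthened so that the thresholds below are fixed numbers.

### 2.2 The searches

The *radius $r$ neighbors* of $\gamma$ are the models $\gamma'\ne\gamma$ with $|\gamma'\setminus\gamma|\le r$ and $|\gamma\setminus\gamma'|\le r$. A run of the *radius $r$ search* starts from the empty model and repeats two steps.

1. Retain the $M$ most probable neighbors, and discard those whose log posterior is more than $L$ below the best.
2. Move to any retained model.

The *reported model* is the most probable model visited over any number of runs. SVEN is the case $r=1$, $M=20$, $L=6$. Its temperatures affect only the choice in step 2, so a statement about every run covers every temperature schedule.

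For comparison, the *correlation screened search* applies the same two steps to a neighborhood of the S5 type. This consists of all single deletions, together with single additions of the $M$ outside variables having the largest absolute correlation with the current ridge residual.

## 3 Exact thresholds

### 3.1 The constants

Put $F=\beta_t^\top\Sigma\beta_t$ and $C=\Sigma-\Sigma\beta_t\beta_t^\top\Sigma/F$. Thus $C$ is the limiting covariance of the important variables after the signal is regressed out. Its null space is spanned by $\beta_t$, so $C_{SS}$ is positive definite for every $S\subsetneq t$. For $1\le r<k$, define $K_r$ by
$$\frac r{K_r}=\min_{a:\ \beta_t^\top a=1}\ \ \max_{S\subset t,\ |S|\le r}\ a_S^\top C_{SS}^{-1}a_S,\tag{2}$$
and let $K_{\rm cor}=\|\beta_t\|_1^2$. The maximum in (2) is a squared norm of $a$, so the minimum is attained and positive.

We have $C_{ii}=\sin^2\vartheta_i$, where $\vartheta_i$ is the limiting angle between $X_i$ and $\mu$. The duality of the $\ell_1$ and $\ell_\infty$ norms then gives
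$$K_1=\Big(\sum_{i\in t}|\beta_i|\sin\vartheta_i\Big)^2.$$

If all effects equal $b$ and the important variables have common correlation $\varphi$, then $C=(1-\varphi)(I-11^\top/k)$. By symmetry and convexity a constant vector $a$ is optimal in (2), and
$$K_{\rm cor}=k^2b^2,\qquad K_r=(1-\varphi)\,k(k-r)\,b^2.\tag{3}$$

### 3.2 Success and failure

**Theorem 1.** *Assume C1–C3 and C5. Fix $1\le r<k$, $L<\infty$ and $\varepsilon>0$. Let $1\le N=o(\sqrt{n/\log(n\vee p)})$ and $m=rN$, and suppose that*
$$m\Delta_m/n\ \ge\ (1+\varepsilon)K_r.$$
*Then, with probability tending to one, every run of $N$ iterations of the radius $r$ search visits a model containing $t$, and the model reported from such runs contains $t$. The same holds for the correlation screened search, with $m=N$ and $K_{\rm cor}$ in place of $K_r$.*

*Proof.* See Section S2.

The next theorem shows that none of these constants can be lowered, for any true model.

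**Theorem 2.** *Fix $\Sigma$, $\beta_t$ and $\sigma$ as in C5, along with $1\le r<k$ and $0<\varepsilon<1$. Assume C1, C2 and C6, and let $M=o(p)$ and $L\le\infty$. For every sufficiently large fixed $N$, and $m=rN$, there are designs satisfying C3–C5 with $\beta_{t^c}=0$ and*
$$m\Delta_m/n\ \ge\ (1-\varepsilon)K_r$$
*for which*

*(i) $f(t|y)\to1$ in probability;*

*(ii) with probability tending to one, no run of the radius $r$ search, of any length, visits a model containing any variable of $t$.*

*The same holds for the correlation screened search, with $m=N$, with $K_{\rm cor}$ in place of $K_r$, and with (ii) restricted to runs of at most $N$ iterations.*

*Proof.* See Section S3.

On the designs for $r=1$, SVEN estimates the inclusion probability of every important variable as zero, while the exact values tend to one.

**Remark 1.** The ratio $K_{\rm cor}/K_1$ is the exact worst-case gain from model based screening. Since $\sum_i\beta_i\cos\vartheta_i=\sqrt F$, the triangle inequality in the plane gives $K_1\le\|\beta_t\|_1^2-F$. The right side is the constant of Barron et al. (2008) for the relaxed greedy algorithm. For two uncorrelated variables, $K_1=4\beta_1^2\beta_2^2/(\beta_1^2+\beta_2^2)$, so the gain over both classical constants is unbounded. For the true model in the compound symmetry experiment of LDR, (3) gives $K_{\rm cor}=625$, $K_1=200$ and $K_2=150$.

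**Remark 2.** Suppose that $X_\gamma^\top X_\gamma/n$ has all eigenvalues at least $\eta$ for $|\gamma|\le N+k$. Then $\Delta_N\ge n\eta\beta_{\min}^2$, where $\beta_{\min}=\min_{i\in t}|\beta_i|$. Within the range of Theorem 1, it therefore suffices that $N\ge(1+\varepsilon)K_1/(\eta\beta_{\min}^2)$. For Bayesian forward selection, Wang et al. (2021) require a number of steps dominating $k^2\|\beta_t\|^2\log n/(\eta^2\beta_{\min}^4)$, although they allow growing $k$ and non-Gaussian errors.

### 3.3 Compound symmetry

The designs of Theorem 2 have repeated columns, which C4 permits. For equal uncorrelated effects, the threshold is also attained by a design with no repeated columns. It is a relative of the extreme correlation example of Wang and Leng (2016), which LDR use in their simulations.

Let $X_t^\top X_t=nI$, $\beta_i=b$ for $i\in t$, and $\beta_{t^c}=0$. Let $z_j$, $j\notin t$, be independent standard normal vectors in the orthogonal complement of $1_n$ and the columns of $X_t$. For fixed $0<\rho<1$, let $X_j$ be
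$$\sqrt{\rho/F}\,\mu+\sqrt{1-\rho}\,z_j\tag{4}$$
rescaled to squared norm $n$. The unimportant variables then have limiting pairwise correlation $\rho$. Probabilities below refer to both the design and the errors.

**Theorem 3.** *For the design (4), assume C1, C2 and C6, with $p\ge n\vee n^{1/\delta}$, $M=o(n/\log p)$ and $1\le r<k$. Then $f(t|y)\to1$ in probability. Moreover, with probability tending to one, C3–C5 hold and so do the following.*

*(a) If $\rho<1/(k-r+1)$, $L$ is fixed and $N$ is a sufficiently large constant, the model reported from runs of $N$ iterations of the radius $r$ search contains $t$.*

*(b) If $\rho>1/(k-r+1)$, then for any $L\le\infty$ no run of the radius $r$ search, of any length, visits a model containing any variable of $t$. Every visited model has posterior probability at most $\exp(-c\sqrt{n\log p})$, for a constant $c>0$.*

*Proof.* See Section S4.

With five effects, SVEN thus fails on this design as soon as $\rho>0.2$. If $\rho>1/2$, every radius below $k$ fails.

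## 4 Conclusion

Posterior consistency does not carry over to the output of SVEN without a stronger identifiability condition, and we have found the sharp form of that condition. Model based screening strictly lowers the threshold relative to correlation screening. Swaps and tempering do not lower it: the proof of Theorem 1 uses only additions, while Theorem 2 allows all moves and temperatures. For equal effects with a common correlation, passing from radius one to radius $r$ multiplies the threshold by exactly $(k-r)/(k-1)$.

These are asymptotic worst-case statements for a fixed true model and for searches started at the empty model. Theorem 1 gives a superset of $t$, not $t$ itself. Thresholds for growing $k$, and for screens that deliberately retain some poor neighbors, remain open.

## Supplement

### S1 Preliminary results

Write $\tilde\epsilon$ for the centered error and $R^*_\gamma=\|(I-P_\gamma)\tilde y\|^2$. The letter $c$ denotes a positive constant that may change from line to line. Put
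$$c_n=\tfrac12\log(1+n/\lambda)+\log\tfrac{1-w}{w}.$$
By C1 and C2, $\lambda=O(1)$ and $c_n$ has order $\log(n\vee p)=o(n)$. We work on the event that $\|\tilde y\|^2=O(n)$ and $\|\tilde\epsilon\|^2=(1+o(1))n\sigma^2$.

For $S$ disjoint from $\gamma$,
$$\tfrac12\log|I+X_S^\top(I-P_\gamma)X_S/\lambda|+|S|\log\tfrac{1-w}{w}\ \le\ \pi(\gamma\cup S)-\pi(\gamma)\ \le\ |S|c_n.\tag{S1}$$
Indeed, by the Schur complement formula the increment equals the left side with $P_\gamma$ replaced by the ridge hat matrix. That matrix lies between $0$ and $P_\gamma$. The lower bound follows, and Hadamard's inequality gives the upper bound.

For any subspace $\mathcal V$, the Cauchy–Schwarz inequality gives
$$\operatorname{dist}(\mu,\mathcal V)^{-2}=\min\{\|\phi\|^2:\ \langle\phi,\mu\rangle=1,\ \phi\perp\mathcal V\},\tag{S2}$$
where $\min\emptyset=\infty$. The minimizer is proportional to the residual of $\mu$.

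### S2 Proof of Theorem 1

**Reduction to least squares.** In $\mathbb R^{n+p}$, let $\bar X_j=(X_j,\sqrt\lambda e_j)$, $\bar y=(\tilde y,0)$, $\bar\mu=\bar X_t\beta_t$ and $\bar\epsilon=\bar y-\bar\mu$. If $\bar P_\gamma$ denotes the corresponding projection, then $R_\gamma=\|(I-\bar P_\gamma)\bar y\|^2$. Also $\bar X_t^\top\bar X_t/n\to\Sigma$. A chi-squared tail bound, a union bound and C3 show that, with probability tending to one,
$$\omega^2:=\max_{|\gamma|\le m}\|\bar P_{\gamma\cup t}\bar\epsilon\|^2=O(m\log p).$$

Call $\gamma$ *deficient* if $|\gamma|\le m$ and $\gamma\not\supseteq t$. For such a model put
$$g=(I-\bar P_\gamma)\bar\mu,\qquad u=(I-\bar P_\gamma)\bar y,\qquad D=\|g\|^2.$$
Then $D\ge\Delta_m\succeq n/m\succ\omega^2$. Hence, uniformly over deficient models,
$$A:=\langle u,\bar\mu\rangle=D+\langle g,\bar\epsilon\rangle=(1+o(1))D,$$
$$E_\gamma:=R_\gamma-\|\bar\epsilon\|^2=D+2\langle g,\bar\epsilon\rangle-\|\bar P_\gamma\bar\epsilon\|^2=(1+o(1))D.$$

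**A good addition exists.** Let $V=nK_r/r$. The numbers $a_i=\langle u,\bar X_i\rangle/A$, $i\in t$, satisfy $\beta_t^\top a=1$. By (2), there are $S\subset t$ with $|S|\le r$ and a vector $b$ such that $b^\top C_{SS}b=1$ and $(a_S^\top b)^2\ge r/K_r$. For $x=\bar X_Sb$, this means that
$$\langle u,x\rangle^2\ge nA^2/V,\qquad \operatorname{dist}(x,\operatorname{span}\bar\mu)^2=(1+o(1))n.$$

Let $\tilde x=(I-\bar P_\gamma)x$. Adding $S$ lowers $R_\gamma$ by at least $G=\langle u,x\rangle^2/\|\tilde x\|^2$. Decomposing $\tilde x$ along $g$ gives
$$\|\tilde x\|^2\le(1+o(1))n+\langle g,\tilde x\rangle^2/D.$$
Furthermore, $|\langle g,\tilde x\rangle|=|\langle u-\bar\epsilon,\tilde x\rangle|\le(\sqrt G+\omega)\|\tilde x\|$. Dividing by $\|\tilde x\|^2$, we obtain
$$1\le(1+o(1))VG/A^2+(\sqrt G+\omega)^2/D.$$
Either $G\ge D$, or the last term is $G/D+o(1)$. In both cases,
$$G\ge(1-o(1))\,E_\gamma^2/(V+E_\gamma).\tag{S3}$$

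For the correlation screened search, the most correlated outside variable satisfies $|\langle u,\bar X_j\rangle|\ge A/\|\beta_t\|_1$. Adding it lowers $R_\gamma$ by at least $A^2/\{(n+\lambda)K_{\rm cor}\}$. So (S3) holds for this search with $V=nK_{\rm cor}$.

**Every retained move is nearly as good.** By (S1), the penalties of two neighbors differ by at most $2rc_n$. It follows from (1) that a retained neighbor $\gamma'$ has $R_{\gamma'}\le R_\gamma-G+O(c_n)$. The right side of (S3) is $\succeq n/m^2\succ c_n$, so
$$E_{\gamma'}\le E_\gamma-(1-o(1))E_\gamma^2/(V+E_\gamma).$$
If $\gamma'$ is also deficient, then $E_{\gamma'}>0$. Since $E_\gamma=O(V)$, we get
$$1/E_{\gamma'}\ge1/E_\gamma+(1-o(1))/V.$$
A run of $N$ iterations through deficient models would therefore end with $E_\gamma\le(1+o(1))V/N$. This contradicts $\Delta_m\ge(1+\varepsilon)V/N$, so the run visits a superset of $t$.

Finally, supersets of $t$ have $R_\gamma\le\|\bar\epsilon\|^2$, while deficient models have $R_\gamma\ge\|\bar\epsilon\|^2+cn/m$. All penalties involved lie in $[0,mc_n]$, and $n/m\succ mc_n$. Thus every visited superset is more probable than every deficient model. ∎

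### S3 Proof of Theorem 2

In this section inner products and squared norms are divided by $n$. A *fresh* direction is one orthogonal to $1_n$, to the columns of $X_t$, and to all directions introduced before it.

#### S3.1 The design

Take $X_t^\top X_t/n=\Sigma$ and write $X_i=\alpha_i\mu+v_i$, where $\alpha=\Sigma\beta_t/F$. The $v_i$ are orthogonal to $\mu$ and have Gram matrix $C$. Let $a$ attain the minimum in (2), and put $\tau=(1+\varepsilon/2)r/K_r$.

Since $\beta_t^\top(\alpha-a)=0$, the vector $\alpha-a$ is in the range of $C$. Hence some vector in the span of the $v_i$ has inner product $\alpha_i-a_i$ with each $v_i$. Add a long fresh vector to it, call the result $h$, and let $H=\|h\|^2$. The projections of the $v_i$ onto $h^\perp$ have Gram matrix
$$C'=C-(\alpha-a)(\alpha-a)^\top/H.$$
Write $Q_S(x)=x_S^\top(C'_{SS})^{-1}x_S$, with $Q_\emptyset=0$. Fix $H$ so large that
$$Q_S(a)<\tau\ \text{ for } |S|\le r,\qquad Q_S(\alpha)<H\ \text{ for } S\subsetneq t.\tag{S4}$$

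Take fresh orthonormal vectors $e_1,\dots,e_q$ with mean $\bar e$, and set
$$Y_0=\mu+h/H,\qquad Y_g=(e_g-\bar e)/\sqrt\tau-h/H\quad(1\le g\le q).$$
For each $0\le g\le q$, take vectors $u_{g1},\dots,u_{gr}$ that sum to zero and span a fresh space of dimension $r-1$. *Group $g$* consists of the $r$ *decoys* $Y_g+\Lambda u_{gl}$, each rescaled to unit norm. The constants $q$ and $\Lambda$ are chosen below.

Fill the $p-k$ unimportant columns with nearly equal numbers of copies of the decoys. For large $n$, each decoy has more than $M$ copies. A group is *complete* in $\gamma$ if $\gamma$ contains a copy of each of its members.

#### S3.2 Distances and conditions

Let $D_\gamma=\|(I-P_\gamma)\mu\|^2$. It takes finitely many values, none depending on $n$. A complete group spans $Y_g$ and its vectors $u_{gl}$. As $\Lambda\to\infty$, the decoys of an incomplete group converge to linearly independent fresh vectors. Thus $D_\gamma\to D^\infty_\gamma$, the squared distance from $\mu$ to the span of $X_{\gamma\cap t}$ and the $Y_g$ of the complete groups.

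Suppose that $S=\gamma\cap t\ne t$ and that exactly $j$ of the groups $1,\dots,q$ are complete. Put $T(j)=\tau j/(1-j/q)$, with $T(q)=\infty$. We claim that
$$\begin{aligned}1/D_\gamma^\infty&=1/F+H+T(j)+Q_S(a)&&\text{if group 0 is complete},\\ 1/D_\gamma^\infty&\le1/F+Q_S(\alpha)<1/F+H&&\text{otherwise}.\end{aligned}\tag{S5}$$

We apply (S2). If group 0 is complete, the constraints from $\mu$ and $Y_0$ say that $\phi=\mu/F-h+\psi$ with $\psi\perp\mu,h$. The remaining constraints are
$$\langle\psi,v_i\rangle=-a_i\ \ (i\in S),\qquad \langle\psi,e_g-\bar e\rangle=-\sqrt\tau\ \ (g\ge1\text{ complete}).$$
Within $h^\perp$, these two families of vectors are mutually orthogonal and have Gram matrices $C'_{SS}$ and $I-11^\top/q$. The least value of $\|\psi\|^2$ is therefore $Q_S(a)+T(j)$. If group 0 is incomplete, take $\phi=\mu/F+\psi$, with $\psi$ orthogonal to $\mu$, $h$ and every $e_g$, and with $\langle\psi,v_i\rangle=-\alpha_i$ for $i\in S$. This is feasible with $\|\psi\|^2=Q_S(\alpha)$, which proves (S5).

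The number $1/F+H+\max_{S\subsetneq t}Q_S(a)$ does not depend on $q$. Take $N$ so large that it is at most $\varepsilon m/(4K_r)$. Fix an integer $J>1+8/\delta$, and take $q>\max(N,Jk)$ so large that $T(N)<(1+3\varepsilon/4)m/K_r$. A model of size at most $m$ has at most $N$ complete groups. If it does not contain $t$, then $1/D_\gamma^\infty<(1+\varepsilon)m/K_r$.

Now fix $\Lambda$ so large that $D_\gamma$ satisfies this bound and all strict inequalities among the $D_\gamma^\infty$. Then $m\Delta_m/n\ge(1-\varepsilon)K_r$. Also, $D_\gamma=0$ exactly when $\gamma\supseteq t$ or every group is complete. In particular, $\Delta_{Jk-1}\ge cn$. Repeating a column cannot decrease the smallest nonzero eigenvalue, so these eigenvalues are bounded below by a constant. Hence C3–C5 hold.

#### S3.3 The posterior

There are finitely many distinct columns and $\lambda=O(1)$. Therefore, uniformly in $\gamma$,
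$$R_\gamma=n\{\sigma^2+D_\gamma+o_p(1)\},\qquad R_\gamma=\tilde\epsilon^\top\tilde\epsilon+O_p(1)\ \text{ if } D_\gamma=0.\tag{S6}$$
Note that $\sum_\gamma\{w/(1-w)\}^{|\gamma|}=O(1)$. We bound the total posterior odds against $t$ in three classes.

- Models with $D_\gamma>0$ contribute $O_p(e^{-cn+kc_n})$.
- Strict supersets of $t$ have rank at least $k+1$, and contribute $O_p\{(\lambda/n)^{1/2}\}$.
- Models with every group complete have rank at least $q>2k$, and contribute $O_p\{p^k(\lambda/n)^{(q-k)/2}\}$.

All three tend to zero by C1 and C2. This proves (i).

#### S3.4 The search

Let $\mathcal T_j$ be the class of models consisting of exactly one copy of each decoy in group 0 and in $j$ other groups. By (S1) and (S6), among models of bounded size a strictly smaller $D_\gamma$ gives a strictly larger posterior, with probability tending to one.

A neighbor of the empty model completes group 0 only if it lies in $\mathcal T_0$. By (S5), these neighbors are better than all others. There are at least $M$ of them, so the first move is into $\mathcal T_0$.

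Next let $\gamma\in\mathcal T_j$ with $j<q$. A neighbor in which group 0 and $j+1$ other groups are complete has spent all its additions on a new group. It has therefore deleted nothing, and lies in $\mathcal T_{j+1}$. By (S4) and (S5), every other neighbor has
$$1/D^\infty<1/F+H+T(j)+\tau\le1/F+H+T(j+1).$$
At least $M$ neighbors lie in $\mathcal T_{j+1}$, so the search moves there.

Finally let $\gamma\in\mathcal T_q$. Exchanging copies gives at least $M$ neighbors in $\mathcal T_q$, each as probable as $\gamma$. Since $r<k$, any other neighbor either has $D>0$ or strictly contains a member of $\mathcal T_q$. In the first case it is less probable than $\gamma$. In the second, (S1) and (S6) show that its log posterior is lower by at least $\log p-O_p(1)$. Thus the search never leaves $\mathcal T_q$. This proves (ii).

#### S3.5 Correlation screening

Use the same construction with $r=1$, $a_i=\operatorname{sign}(\beta_i)/\|\beta_t\|_1$ and $\tau=(1+\varepsilon/2)/K_{\rm cor}$. Replace the first requirement in (S4) by two others: $1/\tau+1/H<K_{\rm cor}$, and $Y_0$ has larger absolute correlation with $\mu$ than any important variable. Both hold for large $H$. Sections S3.2 and S3.3 are unchanged, with $K_{\rm cor}$ in place of $K_r$.

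The first move is into $\mathcal T_0$. At $\gamma\in\mathcal T_j$ with $j<q$, the limiting residual correlations are proportional to inner products with the minimizer $\phi$ above. An important variable has $|\langle\phi,X_i\rangle|=|a_i|=K_{\rm cor}^{-1/2}$, and copies of included decoys give zero.

Since $\sum_{g\ge1}\langle\phi,Y_g\rangle=q$, symmetry gives $\langle\phi,Y_g\rangle=q/(q-j)\ge1$ for each unused decoy. Also $\|Y_g\|^2\le1/\tau+1/H<K_{\rm cor}$. Hence all $M$ screened variables are copies of unused decoys. Their additions beat every deletion, so the search moves to $\mathcal T_{j+1}$. As $q>N$, the proof is complete. ∎

### S4 Proof of Theorem 3

We return to the usual inner product. Call the unimportant variables decoys. Up to bounded scale factors they are
$$W_j=\mu+\theta^{-1/2}z_j,\qquad \theta=\rho/\{(1-\rho)F\}.$$
By (3), $K_r=F(k-r)$. So $\rho>1/(k-r+1)$ is equivalent to $\theta>1/K_r$.

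#### S4.1 The design and part (a)

The singular values of an $n'\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt{n'}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this with $n'=n-k-1$, taking $x^2=(2+\nu/2)d\log p$ in a union bound over sets of $d$ columns. Apply it also to the whole matrix $Z=(z_j)$. With probability tending to one:

- every set of at most $u_n$ columns of $Z$ has least singular value at least $c\sqrt n$;
- sets of $o(n/\log p)$ columns have all singular values $(1+o(1))\sqrt n$, uniformly;
- $\|Z\|_{\rm op}^2\le9p$.

For coefficient vectors $x$ and $s$, orthogonality gives
$$\Big\|X_tx+\sum_js_jW_j\Big\|^2=n\|x+(1^\top s)\beta_t\|^2+\|Zs\|^2/\theta.\tag{S7}$$
Consider a model with $d\le u_n$ decoys. By (S7), $X_\gamma^\top X_\gamma/n$ has least eigenvalue at least $c/(1+d)$. Since $\lambda=o(1/n)$, it follows that $R_\gamma=R_\gamma^*+o(1)$ uniformly. Each decoy is also at squared distance at least $cn$ from the span of the other columns of the model. By (S1), for large $n$,
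$$\text{each decoy adds at least } c_n-O(1)\ge2\log p\text{ to }\pi.\tag{S8}$$

If a model of size $m=o(n/\log p)$ omits an important variable, (S7) bounds its error in fitting $\mu$ from below by
$$nb^2(1-1^\top s)^2+(1-o(1))\,n(1^\top s)^2/(\theta m).$$
Minimizing over $1^\top s$ gives
$$\Delta_m\ge(1-o(1))\,n/(b^{-2}+\theta m).\tag{S9}$$
These bounds prove C4 with $\kappa=1$, because $p\ge n\vee n^{1/\delta}$. If $\theta<1/K_r$, then (S9) verifies the hypothesis of Theorem 1 for every large fixed $N$. This proves (a).

#### S4.2 The posterior

Models allowed by C6 have at most $u_n$ decoys. If $\gamma$ consists of $t$ and $d\ge1$ decoys, then $R_\gamma^*/R_t^*$ has a beta distribution with parameters $a'=(n-1-k-d)/2$ and $b'=d/2$. With $s=3(n-1)/8$,
$$\mathrm E(R_t^*/R_\gamma^*)^s=\frac{\Gamma(a'-s)\Gamma(a'+b')}{\Gamma(a')\Gamma(a'+b'-s)}\le\Big(\frac{a'+b'}{a'-s-1}\Big)^{b'}\le5^{d/2}.$$
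By (S8), the odds of $\gamma$ against $t$ are at most $2p^{-2d}(R_t^*/R_\gamma^*)^{(n-1)/2}$. There are at most $p^d$ such models. Subadditivity of $x^{3/4}$ and Markov's inequality now show that supersets with at least $d_0$ decoys have total odds $O_p(p^{-2d_0/3})$, for each fixed $d_0\ge1$.

Taking $d_0=1$ handles all strict supersets. By (S1), the odds of any model are at most $e^{kc_n}=p^{O(1)}$ times the odds that (1) assigns to its union with $t$. A large fixed $d_0$ therefore handles all models with at least $d_0$ decoys. The remaining $p^{O(1)}$ models other than $t$ have bounded size and omit an important variable. By (S9), their odds are uniformly at most $e^{-cn}$ with probability tending to one. Hence $f(t|y)\to1$.

#### S4.3 Important variables are screened out

Assume $\theta>1/K_r$. Choose integers $\bar m=o(n/\log p)$ with $\bar m\succ M\vee\sqrt{n/\log p}$. Let $\mathcal T$ be the class of models consisting of at most $\bar m$ decoys. We show that the search cannot leave $\mathcal T$.

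It suffices to argue on the event $\|P_t\epsilon\|\le x_0$, for an arbitrary constant $x_0$. Given $\epsilon$, the variables $Z_j=z_j^\top\epsilon/\sqrt n$ are independent centered normals with variance $(1+o(1))\sigma^2$. So, with probability tending to one, $\max_jZ_j^2\le(2+o(1))\sigma^2\log p$. For each fixed $x$, a positive fraction of the $Z_j$ also exceed $x+1$, and a positive fraction lie below $-x-1$. For sets $\gamma$ of at most $2\bar m$ decoys, it follows that
$$\omega_\gamma^2:=\|P_{\gamma\cup t}\epsilon\|^2\le x_0^2+(2+o(1))\sigma^2|\gamma|\log p=o(n).\tag{S10}$$

Fix a set $\gamma$ of at most $\bar m+r$ decoys and put
$$g=(I-P_\gamma)\mu,\quad u=(I-P_\gamma)\tilde y,\quad e=P_\gamma\tilde y-\mu,\quad D=\|g\|^2/n,\quad\zeta=u^\top\mu/\sqrt n.$$
Let $G_S$ be the decrease in $R_\gamma^*$ when a set $S$ is added.

First take $S\subset t$ with $1\le|S|=s\le r$, and write $X_i=\alpha_i\mu+v_i$ as before. The $v_i$ are orthogonal to $\mu$ and to every decoy. The columns of $(I-P_\gamma)X_S$ therefore have Gram matrix $n(C_{SS}+D\alpha_S\alpha_S^\top)$, and $u^\top X_i=\sqrt n\alpha_i\zeta+\epsilon^\top v_i$. Since $\alpha_S^\top C_{SS}^{-1}\alpha_S=s/\{F(k-s)\}\le s/K_r$, the Sherman–Morrison formula gives
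$$\sqrt{G_S}\le|\zeta|\,(D+K_r/s)^{-1/2}+x_0.\tag{S11}$$

For a small constant $\eta>0$, call a decoy $j\notin\gamma$ *good* if
$$\operatorname{sign}(\zeta)\,u^\top z_j/\sqrt n\ge x-\eta|\zeta|\quad\text{and}\quad|g^\top z_j|\le\eta n,$$
where $\operatorname{sign}(0)=1$. We claim that at least $cp$ decoys are good, uniformly in $\gamma$. From $\sqrt n\zeta\ge\|g\|^2-\|g\|\omega_\gamma$ we obtain
$$\|e\|^2=\|g\|^2+\|P_\gamma\epsilon\|^2\le2\sqrt n|\zeta|+o(n).$$
The bound on $\|Z\|_{\rm op}$ then shows that only $o(p)$ indices have $|e^\top z_j|>\sqrt n(1+\eta|\zeta|)$ or $|g^\top z_j|>\eta n$. Since $u=\tilde\epsilon-e$, the claim follows.

Let $U$ be any set of $s$ good decoys. Using only their average as a regressor gives
$$\sqrt{G_U}\ge\frac{(1-\eta/\sqrt\theta)|\zeta|+x/\sqrt\theta}{\{D+1/(s\theta)+2\eta/\sqrt\theta+o(1)\}^{1/2}}.$$
Here $0\le D\le F$ and $1/\theta<K_r$. For small $\eta$, the coefficient of $|\zeta|$ thus exceeds that in (S11). Taking $x$ large makes $G_U-G_S$ exceed any prescribed constant, uniformly. By (S1), $\pi(\gamma\cup U)\le\pi(\gamma\cup S)+O(1)$. Hence $\gamma\cup U$ is strictly more probable than $\gamma\cup S$.

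Now suppose that a neighbor of a model in $\mathcal T$ has a nonempty set $S$ of important variables, and let $\gamma$ be its set of decoys. Replacing $S$ by good decoys outside the current model gives more than $M$ better neighbors. So this neighbor is not retained.

#### S4.4 Large models are screened out

Let $\gamma$ be a neighbor of a model in $\mathcal T$, and suppose that it consists of $d>\bar m$ decoys. Let $\hat s_j$ be its least squares coefficients on the $W_j$. Averaging the decoys shows that $\|g\|^2\le(1+o(1))n/(\theta d)=o(d\log p)$. By (S7) and (S10),
$$(1-o(1))\frac n\theta\sum_j\hat s_j^2\le\|e\|^2\le(2+o(1))\sigma^2d\log p.$$
Deleting $j$ raises $R^*_\gamma$ by $\hat s_j^2$ times the squared distance from $W_j$ to the span of the other columns. That squared distance is at most $(1+o(1))n/\theta$. Consequently, at least $d/4$ of the deletions raise $R_\gamma^*$ by no more than $3\sigma^2\log p$.

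Each of these deletions costs at most $(3/2+o(1))\log p$ in the residual term of (1), and saves at least $2\log p$ by (S8). Since $\gamma$ is larger than the current model, it was formed with fewer than $r$ deletions. These improved models are therefore neighbors too, except that one may be the current model itself. Because $d/4>M+1$, the model $\gamma$ is not retained. Thus every run stays in $\mathcal T$.

It remains to bound the posterior on $\mathcal T$. For $\gamma\in\mathcal T$ of size $d$,
$$R_\gamma^*-\|\tilde\epsilon\|^2=\|e\|^2-2e^\top\epsilon\ge\tfrac13\|e\|^2-\tfrac32\omega_\gamma^2.$$
Also $\|e\|^2\ge cn/(1+d)$ by (S9), and $R_t\le\|\tilde\epsilon\|^2+o(1)$. Combining these bounds with (S8) and (S10) yields
$$\log\frac{f(t|y)}{f(\gamma|y)}\ge\frac{cn}{1+d}+\Big(\frac12-o(1)\Big)d\log p-O(\log p)\succeq\sqrt{n\log p}.$$
This completes the proof of (b). ∎
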